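# The total curvature of the central path is $O(n^2\log^2(n\bar\chi_A))$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear program with $n$ variables, constraint matrix $A$, and strictly feasible primal and dual. We prove that its primal, dual-slack and primal-dual central paths have Euclidean total curvature $O(n^2\log^2(n\bar\chi_A))$, whatever the right-hand side and cost. Here $\bar\chi_A$ is the condition number used by Vavasis and Ye. The curvature is therefore polynomial in the bit length of a rational $A$, and is $O(n^2\log^2 n)$ for totally unimodular $A$. We also prove that, in a bound polynomial in $n$, the exponent of $\log\bar\chi_A$ cannot be lowered, and $\bar\chi_A$ cannot be replaced by its scaling-invariant version.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, with $1\le m<n$, and consider the pair of linear programming (LP) problems

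$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}. \tag{1}$$

We assume throughout that both are strictly feasible. For each $\mu>0$ there is then exactly one feasible triple $(x,y,s)$ with $x_ks_k=\mu$ for all $k$. These triples form the *central path*. The *total curvature* $K(z)$ of a curve $z$ is the length of the curve traced on the unit sphere by $z'/\|z'\|$, and is zero if $z$ is constant. Norms are Euclidean or spectral unless marked.

Dedieu and Shub [5] conjectured that the total curvature of the central path is linear in the dimension. Dedieu, Malajovich and Shub [4] proved this on average over the bounded cells of an arrangement. Deza, Terlaky and Zinchenko refuted it using many redundant constraints [8], and conjectured the bound $O(n)$ as a continuous analogue of the Hirsch conjecture [7]. Allamigeon, Benchimol, Gaubert and Joswig [1] refuted that as well, with exponential curvature and extremely large coefficients. The algebraic upper bounds of [4, 6] are exponential in the worst case. This leaves the question whether the curvature is polynomial in the size of the input. We know of no earlier polynomial bound, even for network matrices.

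Vavasis and Ye [16] described the shape of the path using the condition number

$$\bar\chi_A=\max_J\|A_J^{-1}A\|,$$

where $J$ ranges over the bases of $A$ (see [15] for this form of the definition). Their layered-step method crosses $O(n^2)$ nearly straight pieces, separated by *crossover events*. In their simplified analysis [17], each event pairs an index that is positive in an optimal $s$ with one that is positive in an optimal $x$.

Monteiro and Tsuchiya [12] later bounded the curvature integral of Sonnevend, Stoer and Zhao [14] by $O(n^{3.5}\log(n+\bar\chi_A^*))$, where $\bar\chi^*_A$ is the infimum of $\bar\chi$ over positive column scalings of $A$. Sharper iteration bounds appear in [2, 3]. These results measure straightness in a norm that changes along the path, and they do not control $K$.

In this paper we prove that

$$K(z)=O\big(n^2\log^2(n\bar\chi_A)\big)\quad\text{for } z=x,\ s,\ (x,s) \tag{2}$$

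(Theorem 1). The bound extends to curves involving $y$ once the conditioning of the map from $s$ to $y$ is included in the logarithm.

The square in (2) is necessary. For all large $\chi$ and infinitely many $n$, Theorem 2 gives problems with $\bar\chi_A\le\chi$ and curvature $\Omega(n\log^2\chi/(\log\log\chi)^5)$. Theorem 3 gives problems with exponential curvature and $\log\bar\chi_A^*=O(n)$.

The proof of (2) assigns an explicit time to each pair of indices considered in [17]. Between these times the tangent makes essentially one further turn at most. Near them, we continue the path to complex $\mu$ and count zeros.

## 2 The tangent of the central path

Write $\chi=\bar\chi_A\ge1$ and $t=\log\mu$, and let a dot denote $d/dt$. Products of vectors are componentwise, $e$ is the all-ones vector, $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Put

$$Y=XA^T(AX^2A^T)^{-1/2},\qquad Q=YY^T,\qquad P=I-Q.$$

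Thus $P$ and $Q$ are the orthogonal projections onto $X^{-1}\ker A$ and $S^{-1}\operatorname{range}A^T$. The vectors $u=X^{-1}\dot x$ and $v=S^{-1}\dot s$ lie in these two spaces and satisfy $u+v=e$. Hence $u=Pe$ and $v=Qe$.

Fix an optimal pair $x^*,s^*$, with disjoint supports $B$ and $N$ respectively. Let $\alpha=X^{-1}x^*$ and $\beta=S^{-1}s^*$. We have $Q(e-\alpha)=P(e-\beta)=0$ and $(x-x^*)^T(s-s^*)=0$. This gives the familiar identities (compare [2])

$$u=P\beta,\qquad v=Q\alpha,\qquad e^T\alpha+e^T\beta=n. \tag{3}$$

If $B$ or $N$ is empty, then $v=0$ or $u=0$, and the path is a half-line. We therefore assume that both are nonempty.

For a basis $J$, let $R_J$ be the $n\times n$ matrix whose rows in $J$ form $A_J^{-1}A$ and whose other rows vanish. If $A_J^{-1}A=[I\ T]$ up to the order of the columns, then

$$\|R_J\|=\|I-R_J\|=(1+\|T\|^2)^{1/2}\le\chi .$$

Dikin's formula (see [9]) states that, for positive diagonal $D$,

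$$R(D):=DA^T(ADA^T)^{-1}A=\sum_Jp_J(D)R_J,\qquad p_J(D)=\frac{\det(A_J)^2\det D_J}{\det(ADA^T)}. \tag{4}$$

The weights sum to one by the Cauchy–Binet formula. Being a rational identity, (4) also holds for complex diagonal $D$ with $ADA^T$ nonsingular. We abbreviate $p_J=p_J(X^2)$ and $R=R(X^2)=XQX^{-1}$, so that $\|R\|,\|I-R\|\le\chi$.

The first lemma collects two standard facts. Let $\rho_{kl}=\min(x_k/x_l,\,x_l/x_k)$, which is unchanged if $s$ replaces $x$. An *elementary vector* of a subspace is a nonzero vector of minimal support.

**Lemma 1** *(a) $|P_{kl}|,|Q_{kl}|\le\chi\rho_{kl}$. (b) If $g$ is an elementary vector of $\ker A$ or of $\operatorname{range}A^T$, and $g_k\ne0$, then $\|g\|_\infty\le\chi|g_k|$.*

**Proof.** The entries of $XQX^{-1}$ and $XPX^{-1}$ have modulus at most $\chi$, and $P,Q$ are symmetric. This proves (a).

If $g\in\ker A$, extend $\operatorname{supp}(g)\setminus\{k\}$ to a basis $J$. Then $g_J=-g_kA_J^{-1}A_k$. If $g\in\operatorname{range}A^T$, take a basis $J$ consisting of $k$ and $m-1$ indices at which $g$ vanishes. Then $g/g_k$ is a row of $A_J^{-1}A$. ∎

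From now on $z$ is one of $x$, $s$ and $(x,s)$. By (3),

$$\dot x=(I-R)\,X^2s^*/\mu,\qquad \dot s=R^T\,S^2x^*/\mu .$$

In each of the three cases we write this as

$$\dot z=M\omega. \tag{5}$$

Here $M$ is $I-R$, $R^T$ or their direct sum, and $\omega$ is $X^2s^*/\mu$, $S^2x^*/\mu$ or the pair. Note that $\|M\|\le\chi$ and $\omega\neq0$. Although $M$ is singular, the next lemma shows that there is little cancellation in (5).

**Lemma 2** *$\|\omega\|\le n^5\chi\,\|\dot z\|$. In particular, $\dot z$ never vanishes.*

**Proof.** Take $z=x$, so that $\omega_i=x_i\beta_i$, and let $i\in N$. Every vector of a subspace of $\mathbb R^n$ is a sum of at most $n$ elementary vectors that conform to it in sign [13]. Apply this to $x-x^*$, whose $i$th entry is $x_i$. We obtain an elementary vector $g\in\ker A$ with

$$g_i\ge x_i/n,\qquad g_N\ge0,\qquad |g_k|\le|x_k-x_k^*|\ \text{ for all }k.$$

By Lemma 1, every nonzero $|g_k|$ is at least $x_i/(n\chi)$. Since $X^{-1}g$ is in the range of $P$,

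$$\frac{\beta_i}{n}\le\beta^TX^{-1}g=u^TX^{-1}g=\sum_{g_k\ne0}\frac{\dot x_k}{g_k}\Big(\frac{g_k}{x_k}\Big)^2\le\frac{n\chi\|\dot x\|}{x_i}\,\|e-\alpha\|^2 .$$

Also $\|e-\alpha\|^2\le n^2$, because $\alpha\ge0$ and $e^T\alpha\le n$. Thus $\omega_i\le n^4\chi\|\dot x\|$ for every $i$. The case $z=s$ is symmetric, and the third case follows from these two. ∎

To control the variation of $M$, we use a seminorm on $\mathbb C^n$. For $\Phi=\operatorname{diag}(\phi)$, put

$$[\phi]^2=\|P\Phi Y\|_F^2=\tfrac12\sum_{k,l}Q_{kl}^2\,|\phi_k-\phi_l|^2 .$$

The two expressions agree because $\sum_lQ_{kl}^2=Q_{kk}$. The first shows that $[\phi]\le\|\phi\|$. The second shows that applying a $C$-Lipschitz function to all entries multiplies $[\phi]$ by at most $C$.

**Lemma 3** *(a) $\|\dot M\|\le2\chi[u]$. (b) Suppose $\|\phi\|_\infty\le\frac14$ and $[\phi]\le\frac14$, and let $D=X^2\exp\Phi$. Then $ADA^T$ is nonsingular, and $\|R(D)\|,\|I-R(D)\|\le2\chi$.*

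**Proof.** Write $\phi(J)=\sum_{k\in J}\phi_k$, $E=\exp(\tau\Phi)$ and $H=Y^TEY$. By Cauchy–Binet,

$$\psi(\tau):=\log\det H=\log\sum_Jp_J\exp(\tau\phi(J)).$$

Substituting $\Phi Y=Y(Y^T\Phi Y)+P\Phi Y$ in $\psi'=\operatorname{tr}(H^{-1}Y^TE\Phi Y)$ gives

$$\psi'(\tau)=\operatorname{tr}(Q\Phi)+\operatorname{tr}\big(H^{-1}(PEY)^T(P\Phi Y)\big). \tag{6}$$

For (a), take $\phi=u$ and $\tau$ near zero. Then (6) gives $\psi''(0)=[u]^2$, so $u(J)$ has variance $[u]^2$ under the distribution $p_J$. Let $\bar u$ be its mean. By (4), $\dot p_J=2p_J(u(J)-\bar u)$. Hence $\|\dot R\|\le\chi\sum_J|\dot p_J|\le2\chi[u]$.

For (b), let $0\le\tau\le1$. Then $\|H-I\|\le0.3$ and $\|PEY\|_F\le1.3[\phi]$. So $H$ is nonsingular, and (6) yields

$$|\psi(1)-\operatorname{tr}(Q\Phi)|\le2[\phi]^2 .$$

The same estimate holds with $\operatorname{Re}\phi$ in place of $\phi$. Therefore

$$\sum_J|p_J(D)|=\frac{\sum_Jp_J\exp(\operatorname{Re}\phi(J))}{\big|\sum_Jp_J\exp(\phi(J))\big|}\le\exp(4[\phi]^2)\le2,$$

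and (4) finishes the proof. ∎

It costs nothing to allow a linear change of coordinates. Let $G$ be a linear map that is injective on $\ker A$, $\operatorname{range}A^T$ or their product, according to the choice of $z$. Let $\gamma$ be the ratio of its largest and smallest singular values on that subspace. We shall bound $K(Gz)$, and we fix

$$\lambda=14\log(2n\chi\gamma).$$

## 3 Crossover times

Let $\mathcal X=\{\log x_j^*:j\in B\}$ and $\mathcal S=\{\log s_i^*:i\in N\}$. We call the elements of

$$\mathcal C=\{\log(x_j^*s_i^*): j\in B,\ i\in N\}$$

the *crossover times*. There are at most $n^2/4$ of them. Define

$$d_k(t)=\operatorname{dist}(\log x_k,\mathcal X)+\operatorname{dist}(\log s_k,\mathcal S),\qquad d(t)=\operatorname{dist}(t,\mathcal C).$$

Since $\log x_k+\log s_k=t$, we have $d_k\ge d$. The following lemma takes the place of the partition into layers in [16, 17].

**Lemma 4** *For all $k$ and $l$,*

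$$|u_kv_k|\le n^6\chi^2\exp(-d_k),\qquad |Q_{kl}|\,|u_k-u_l|\le2n^6\chi^3\exp(-d_k).$$

**Proof.** Put $f_k=\sum_{j\in B}\rho_{kj}\alpha_j$ and $g_k=\sum_{i\in N}\rho_{ki}\beta_i$. By (3) and Lemma 1, $|v_k|\le\chi f_k$ and $|u_k|\le\chi g_k$. Since $\alpha_j\le n$,

$$\rho_{kj}\alpha_j=\min\Big(\frac{x_j^*}{x_k},\ \alpha_j^2\frac{x_k}{x_j^*}\Big)\le n^2\exp\big(-|\log x_k-\log x_j^*|\big).$$

The same estimate holds for $\rho_{ki}\beta_i$ with $s$ in place of $x$. Hence $f_kg_k\le n^6\exp(-d_k)$, which gives the first claim.

For the second, note that $u_k-u_l=u_kv_l-u_lv_k$. The inequality $\rho_{kl}\rho_{lj}\le\rho_{kj}$ implies $\rho_{kl}f_l\le f_k$ and $\rho_{kl}g_l\le g_k$. Thus $|Q_{kl}||u_k-u_l|\le2\chi^3f_kg_k$. ∎

Call $k$ *active* at time $t$ if $d_k(t)\le\lambda$. The number of active indices bounds the quantity

$$h(t)=\big(1+\|uv\|_1+[u]^2\big)^{1/2},$$

which will determine how far the path can be continued into the complex plane.

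**Lemma 5** *(a) The times at which a given index is active are covered by $n$ intervals of length $14\lambda$. (b) If $a$ indices are active at time $t$, then $h(t)^2\le2a+8$.*

**Proof.** Let $(x',s')$ be the central point at a time $t'\le t$. The equation $(x-x')^T(s-s')=0$ gives $\sum_k(x'_k/x_k+s'_k/s_k)\le2n$. So neither $\log x_k$ nor $\log s_k$ can fall by more than $\lambda$ as $t$ increases. This is the near-monotonicity property of [16].

Suppose $k$ is active at times $t_1<t_2<\cdots$ that are at least $7\lambda$ apart. From $t_r$ to $t_{r+1}$, one of $\log x_k$ and $\log s_k$ rises by more than $3\lambda$, say the first. Its value at $t_{r+1}$ then exceeds its values at $t_1,\dots,t_r$ by more than $2\lambda$. Consequently a point of $\mathcal X$ within $\lambda$ of the new value was not within $\lambda$ of any earlier one.

Each step thus uses a new point of $\mathcal X$ or $\mathcal S$, so the sequence has at most $n$ terms. Every active time is within $7\lambda$ of a term of a longest such sequence. This proves (a).

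For (b), Lemma 4 shows that $|u_kv_k|$ and $|Q_{kl}||u_k-u_l|$ are at most $1/n$ when $k$ is inactive. We have $\sum_ku_kv_k=0$ and

$$(u_k-\tfrac12)^2=\tfrac14-u_kv_k. \tag{7}$$

Hence $\|uv\|_1=2\sum_k\max(u_kv_k,0)\le a/2+2$. Using $\sum_lQ_{kl}^2\le1$, we also get

$$[u]^2\le\tfrac12+2\sum_{k\text{ active}}(u_k-\tfrac12)^2\le\tfrac12+\tfrac a2+2\|uv\|_1 .$$

Adding these estimates proves (b). ∎

## 4 One more turn between crossovers

Far from $\mathcal C$, each $u_k$ is close to $0$ or $1$. The Euclidean tangent can still turn there, because a large and nearly constant coordinate may move faster than a small and shrinking one. The next lemma shows that one extra time in each gap accounts for this.

**Lemma 6** *There is a set $\mathcal C'$ of at most $n^2$ times such that the part of $Gz$ with $\operatorname{dist}(t,\mathcal C')>\lambda$ has total curvature at most $1$.*

**Proof.** Let $I$ be one of the at most $|\mathcal C|+1$ components of $\{t:d(t)>\lambda\}$. On $I$, put

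$$\delta(t)=2n^7\chi^3\exp(-d(t))<\tfrac14 .$$

By Lemma 4, $[u]\le\delta$ and $\min(|u_k|,|v_k|)\le2|u_kv_k|\le\delta$. By continuity, each $u_k$ stays within $\delta$ of the same one of $0$ and $1$ throughout $I$.

A nonzero entry of $\omega$ has logarithmic derivative $2u_k-1$ or $2v_k-1$. We can therefore split the coordinates into two fixed groups, and write $\omega=\omega^++\omega^-$, so that the nonzero entries of $\omega^\pm$ have logarithmic derivative within $2\delta$ of $\pm1$.

If both parts are nonzero, then $\log(\|\omega^+\|/\|\omega^-\|)$ has derivative at least $1$. Let $t_I$ be its zero. If it has none, let $t_I$ be the endpoint of $I$ at which it is closest to zero; this endpoint is necessarily finite. Then

$$\min(\|\omega^+\|,\|\omega^-\|)\le\exp(-|t-t_I|)\,\|\omega\|\qquad(t\in I). \tag{8}$$

If one part vanishes, (8) holds with any $t_I$. Let $\mathcal C'$ consist of $\mathcal C$ and all the $t_I$. It has at most $n^2/2+1\le n^2$ elements.

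For either choice of sign, the unit tangent of $Gz$ moves with speed at most $\gamma\|\ddot z\mp\dot z\|/\|\dot z\|$. By (5),

$$\ddot z\mp\dot z=\dot M\omega+M(\dot\omega\mp\omega),\qquad \|\dot\omega\mp\omega\|\le2\delta\|\omega\|+2\|\omega^\mp\|.$$

Choose the better sign. By Lemmas 2 and 3 and (8), the speed is at most

$$\gamma n^5\chi^2\big(4\delta+2\exp(-|t-t_I|)\big)\le10\gamma n^{12}\chi^5\exp(-\operatorname{dist}(t,\mathcal C')).$$

Its integral over the set in question is at most $20\gamma n^{14}\chi^5\exp(-\lambda)\le1$. ∎

## 5 The path cannot turn quickly

Near $\mathcal C'$, a pointwise estimate of this kind would lose powers of $\chi$. We use instead Crofton's formula, in the form employed in [4, 11]. If $a$ is a standard Gaussian vector, a smooth regular arc $f$ satisfies

$$K(f)=\pi\,\mathbb E\,\#\{t:a^T\dot f(t)=0\}. \tag{9}$$

In [4, 6] these zeros are bounded by an algebraic degree. We bound them by Jensen's inequality, a standard approach to analytic curves (compare [10]). This requires a growth estimate for the tangent at complex values of $\mu$, where the dot means $\mu\,d/d\mu$.

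**Lemma 7** *Fix $t_0=\log\mu_0$, and let $h=h(t_0)$. The central path extends holomorphically to the disc $|\mu/\mu_0-1|<1/(20h)$, and there*

$$\|\dot z(\mu)\|\le4n^5\chi^2\,\|\dot z(\mu_0)\|.$$

**Proof.** In this proof $X,S,P,Q,u,v$ and $[\cdot]$ are taken at $\mu_0$. Put $\epsilon=1/20$ and $\mu=\mu_0(1+\zeta)$, with $|\zeta|<\epsilon/h$. We seek $\eta\in\mathbb C^n$ such that

$$x(\mu)=X(e+\zeta u+P\eta),\qquad s(\mu)=S(e+\zeta v+Q\eta).$$

These vectors satisfy the linear constraints. The equations $x_ks_k=\mu$ become

$$\eta=-(\zeta u+P\eta)(\zeta v+Q\eta). \tag{10}$$

We have $\|uv\|\le h^2$, and (7) gives $\|u\|_\infty,\|v\|_\infty\le3h/2$. On the ball $\|\eta\|\le2\epsilon^2$, the right side of (10) therefore has norm at most $\epsilon^2+6\epsilon^3+4\epsilon^4\le2\epsilon^2$. Its Lipschitz constant is at most $3\epsilon+4\epsilon^2<1$.

Iteration from $\eta=0$ thus converges uniformly to a solution that is holomorphic in $\zeta$ and real for real $\zeta$. Every coordinate of $x$ and $s$ changes by a relative amount less than $0.1$. For real $\zeta$ the solution is therefore positive, and so it is the central path.

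Let $\phi_k=2\log(1+\zeta u_k+(P\eta)_k)$. The logarithm is $(1/0.9)$-Lipschitz within distance $0.1$ of $1$. Hence $\|\phi\|_\infty\le\frac14$ and

$$[\phi]\le\frac{2}{0.9}\big(|\zeta|[u]+\|\eta\|\big)\le\frac{2}{0.9}(\epsilon+2\epsilon^2)\le\tfrac14 .$$

By Lemma 3(b), $M(\mu)$ is holomorphic and has norm at most $2\chi$. Equation (5) persists by analytic continuation, and the formula for $\omega$ gives $\|\omega(\mu)\|\le2\|\omega(\mu_0)\|$. Now apply Lemma 2 at $\mu_0$. ∎

**Corollary 1** *The part of $Gz$ with $|t-t_0|\le1/(60h(t_0))$ has total curvature $O(\lambda)$.*

**Proof.** We may assume that $G$ maps into a space of dimension at most $2n$. The stated interval corresponds to values of $\mu$ in the concentric disc of half the radius. By Jensen's inequality and Lemma 7, the number of zeros of $a^TG\dot z$ in that disc is at most

$$\log_2\frac{4\gamma n^5\chi^2\,\|a\|\,\|G\dot z(\mu_0)\|}{|a^TG\dot z(\mu_0)|}.$$

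By rotational invariance, the expectation of this quantity is

$$\log_2(4\gamma n^5\chi^2)+\mathbb E\log_2(\|a\|/|a_1|)=O(\lambda).$$

The claim follows from (9). ∎

We can now prove the main result.

**Theorem 1** *Suppose both problems in (1) are strictly feasible, and let $z$ be $x$, $s$ or $(x,s)$. With $G$ and $\gamma$ as in Section 2,*

$$K(Gz)=O\big(n^2\log^2(n\bar\chi_A\gamma)\big),$$

*where the implied constant is absolute. Taking $G=I$ gives (2).*

**Proof.** Consider the intervals $I=[i,i+1]$, $i\in\mathbb Z$, that come within $\lambda$ of $\mathcal C'$. There are $O(n^2\lambda)$ of them. By Lemma 6, the rest of the path contributes at most $1$.

Let $a_I$ be the number of indices that are active at some time in $I$. By Lemma 5(b), $I$ is covered by $O(1+a_I)$ of the intervals in Corollary 1. It therefore contributes $O(\lambda(1+a_I))$.

By Lemma 5(a), each index is counted in $O(n\lambda)$ of the numbers $a_I$. Hence $\sum_I(1+a_I)=O(n^2\lambda)$, and the total is $O(n^2\lambda^2)$. ∎

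**Corollary 2** *Suppose both problems in (1) are strictly feasible. Each of the curves $x$, $y$, $s$ and $(x,y,s)$ has total curvature $O(n^2\log^2(n\Delta))$ if $A$ is integral with all subdeterminants at most $\Delta$ in modulus. It has total curvature $O(n^2L^2)$ if $A$ is rational of bit length $L$.*

**Proof.** In the first case, Cramer's rule bounds $\bar\chi_A$, $\|A\|$ and $1/\sigma_{\min}(A)$ by $n\Delta$. In the second case they are $2^{O(L)}$. Since $y=(AA^T)^{-1}A(c-s)$, Theorem 1 applies with $\gamma$ polynomial in these bounds. ∎

## 6 The square cannot be removed

The notation of this section is independent of Sections 2–5. We describe a problem by a linear objective, to be minimized, and a bounded full-dimensional polytope $\{\ell_1\ge0,\dots,\ell_n\ge0\}$.

Its *slack path* $(\ell_1,\dots,\ell_n)$ is the curve $s$ of a problem (1). It is also the curve $x$ of a problem whose matrix has null space $\operatorname{range}A^T$. The two matrices have the same $\bar\chi$, because their tableaux are $[I\ T]$ and $[-T^T\ I]$. The lower bounds below thus apply to both primal and dual paths.

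We first build a device that doubles the number of oscillations at each stage. Start with a polytope and affine functions $h,w_0$ that satisfy $0<h\le2$ and $|w_0|\le h/128$ in its interior. Put

$$\epsilon_0=2^{-8},\qquad \epsilon_{j+1}=\epsilon_j^2/16,\qquad \theta_j=\epsilon_j^2/8 .$$

Introduce variables $y_0,\dots,y_{k-1}$ of zero cost, and write $w_{j+1}=y_j-\theta_jh$. For a constant $\Gamma>0$, add the $3k+2$ constraints

$$h+y_j\pm w_j\ge0,\quad h-2y_j\ge0\quad(0\le j<k),\qquad \Gamma(3\pm w_k)\ge0. \tag{11}$$

Every feasible point of the original polytope extends by $y_j=\theta_jh$. The value of $\Gamma$ does not affect the central values of the variables. A hat will denote division by $h$.

**Lemma 8** *At every point of the central path, and for $0\le j<k$,*

$$|\hat w_j|\ge\epsilon_j\ \Rightarrow\ \hat w_{j+1}\ge\epsilon_{j+1},\qquad |\hat w_j|\le\epsilon_j/4\ \Rightarrow\ \hat w_{j+1}\le-\epsilon_{j+1}.$$

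**Proof.** Put $\Delta_j=(1+\hat y_j)^2-\hat w_j^2$ for $j<k$, and $\Delta_k=9/h^2-\hat w_k^2$. With the original variables held fixed, the central $\hat y$ minimizes

$$F=-\sum_{j<k}\log\big(\Delta_j(1-2\hat y_j)\big)-\log(h^2\Delta_k/9).$$

We have $-1<\hat y_j<\frac12$ and

$$\Delta_j(1-2\hat y_j)=1-\hat y_j^2(3+2\hat y_j)-\hat w_j^2(1-2\hat y_j).$$

Hence $F\ge\sum_j\hat y_j^2$. At $\hat y=\theta$ we have $F\le2(\hat w_0^2+4\sum_j\theta_j^2)\le2^{-12}$. So all $|\hat y_j|$ and $|\hat w_j|$ are below $0.02$ at the minimizer.

The equation $\partial F/\partial\hat y_j=0$ reads

$$\frac{3\hat y_j(1+\hat y_j)-\hat w_j^2}{\Delta_j(1-2\hat y_j)}+\frac{\hat w_{j+1}}{\Delta_{j+1}}=0 .$$

Put $a=3(1+\hat y_j)\in[2.9,3.1]$ and $a'=\Delta_j(1-2\hat y_j)/\Delta_{j+1}\in[0,1.2]$. Since $\hat y_j=\hat w_{j+1}+\theta_j$, the equation becomes

$$\hat w_{j+1}=\frac{\hat w_j^2-a\,\epsilon_j^2/8}{a+a'} .$$

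Both $(1-3.1/8)/4.3$ and $(2.9/8-1/16)/4.3$ exceed $1/16$, which proves the two claims. ∎

Say that $\hat w_j$ *alternates $\nu$ times* on an arc if, at $\nu+1$ successive points, it is alternately at least $\epsilon_j$ and at most $-\epsilon_j$.

**Corollary 3** *Suppose $\hat w_j$ alternates $\nu$ times on an arc. Suppose also that, on this arc, $h\ge h_0>0$ and all slacks but the last two lie in $[0,2n]$. If $\Gamma=n^2/(h_0\epsilon_k)$, the slack path has total curvature at least $\frac\pi2(2^{k-j}\nu-1)$.*

**Proof.** Insert a zero of $\hat w_j$ between each two successive points. Lemma 8 shows that $\hat w_{j+1}$ alternates $2\nu$ times. By induction, $\hat w_k$ alternates $2^{k-j}\nu$ times.

Consider the polygon inscribed in the slack path at these points. The last two coordinates of each edge are $(\xi,-\xi)$, where $|\xi|\ge2n^2$ and the sign of $\xi$ alternates. The other coordinates have norm at most $2n^{3/2}$. Successive edges therefore make an angle greater than $\pi/2$. The total curvature of a curve is at least the sum of the turning angles of any inscribed polygon [11]. ∎

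Doubling $k$ times requires numbers of about $2^k$ bits. We apply it to a version of the construction in [1], which produces $2^{r-1}$ large oscillations with numbers of $O(r2^r)$ bits. The numbers of oscillations multiply, while the bit lengths only add.

**Theorem 2** *For all integers $r\ge2$ and $\kappa\ge1$, there is a strictly feasible problem with rational $A$ and $n=\kappa(6r+5)$ whose slack path satisfies*

$$K\ge\kappa\,4^r/2,\qquad\text{while}\qquad\log\bar\chi_A=O(r^22^r).$$

*In particular, no bound of the form $n^{O(1)}\log^{2-\varepsilon}(n\bar\chi_A)$ with $\varepsilon>0$ is valid.*

**Proof.** First let $\kappa=1$, and put $T=3n2^r$ and $q_0=1$. Minimize $p_0$ subject to $p_0\le2n$, $p_r\ge0$, $q_r\ge0$ and

$$p_{j+1}\le p_j,\qquad p_{j+1}\le q_j,\qquad q_{j+1}\le T^{-2^{r-1-j}}(p_j+q_j)\qquad(0\le j<r).$$

These constraints force $p_j,q_j\in[0,1]$ for $j\ge1$. Attach (11) with $k=r$, $h=p_r+q_r$ and $w_0=(q_r-p_r)/128$. There are now $6r+5$ constraints, and all slacks but the last two lie in $[0,2n]$.

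Let $\ell$ be the slack vector of a central point. Let $\ell'$ be that of any feasible point whose objective value is no larger. The optimality condition for the barrier gives

$$\sum_i\ell_i'/\ell_i\le n. \tag{12}$$

At the analytic center, (12) holds for every feasible point. Since $p_0$ is a sum of slacks and can equal $2n$, its value at the analytic center is at least $2$. Its optimal value is $0$. So $p_0$, which is monotone along the path, takes every value $\tau\in[T^{-2^r},1]$.

For such a $\tau$, define $\bar p_0=\tau$, $\bar q_0=1$ and

$$\bar p_{j+1}=\min(\bar p_j,\bar q_j),\qquad \bar q_{j+1}=T^{-2^{r-1-j}}(\bar p_j+\bar q_j).$$

These values extend to a feasible point, and they are the largest possible when $p_0=\tau$. By (12), the central point with $p_0=\tau$ satisfies

$$\bar p_r/n\le p_r\le\bar p_r,\qquad \bar q_r/n\le q_r\le\bar q_r. \tag{13}$$

In particular, $h\ge h_0:=T^{-2^{r+1}}/n$ on this arc.

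The numbers $\log_T(\bar q_j/\bar p_j)$ obey the recursion

$$D_0=\log_T(1/\tau),\qquad D_{j+1}=|D_j|-2^{r-1-j},$$

up to an error of at most $\log_T2$ per step, and hence at most $r\log_T2$ in total. Start the exact recursion at $D_0=2i$, for $i=0,\dots,2^{r-1}$. Then $D_{r-1}\in\{0,\pm2\}$, and the parity of $D_{r-1}/2$ alternates with $i$. So $D_r$ alternates between $1$ and $-1$.

By (13) and the choice of $T$, the ratio $q_r/p_r$ is alternately at least $3$ and at most $1/3$. Thus $\hat w_0$ alternates $2^{r-1}$ times, and Corollary 3 gives

$$K\ge\tfrac\pi2\,(2^{2r-1}-1)\ge4^r/2 .$$

After multiplication by a common denominator, the entries of $A$ are integers of $O(r2^r)$ bits. The matrix has $O(r)$ rows and columns, so Cramer's rule gives $\log\bar\chi_A=O(r^22^r)$.

For general $\kappa$, take the product of $\kappa$ copies, and multiply the objective of the $i$th copy by $W^i$. The matrix is block diagonal, so $\bar\chi_A$ is unchanged. The $i$th copy follows its own path with parameter $\mu/W^i$, and that path converges at both ends. For large $W$, the $\kappa$ polygons occupy disjoint ranges of $\mu$, and on each range the other copies move arbitrarily little. All the turning angles therefore still exceed $\pi/2$. ∎

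Used alone, the doubling device gives an exponentially curved path that differs from a well-behaved one only by scaling.

**Theorem 3** *For every $k\ge2$ there is a strictly feasible problem with $n=3k+4$ and $\log\bar\chi^*_A=O(n)$ whose slack path satisfies $K\ge\frac\pi2(2^{k-1}-1)$.*

**Proof.** Minimize $p$ subject to $1\pm p\ge0$, and attach (11) with $h=1$ and $w_0=p/128$. By symmetry, $p\to0$ as $\mu\to\infty$, while $p\to-1$ as $\mu\to0$. By Lemma 8, $\hat w_1$ alternates once, and Corollary 3 gives the curvature.

Resetting $\Gamma$ to $1$ is a column scaling. After it, each column of $128A$ has at most two nonzero entries, which are bounded integers. The inequality of Hadamard and Cramer's rule give $\bar\chi^*_A=2^{O(n)}$. ∎

By [12], the paths in Theorem 3 have a polynomially bounded Sonnevend–Stoer–Zhao integral. The two notions of curvature can thus differ exponentially. If we set $\Gamma=1$ and rescale the variable $y_{k-1}$ instead, the same argument shows that $\gamma$ cannot be dropped from Theorem 1 for the curve $y$. Finally, Theorems 1 and 2 determine the exponent of $\log\bar\chi_A$ but leave the exponent of $n$ between $1$ and $2$. We do not know its value.
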